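# A Queue Length Ceiling and Spurious Solutions in the Reduced State Analysis of Single Cell WLANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffered random access networks are often analyzed by tracking one tagged queue and the number of non-empty queues, and closing the equations with a conditional independence approximation. We ask whether this reduction can follow the queues as the load approaches capacity. The setting is the State Dependent Attempt Rate (SDAR) model of Panda and Kumar, with $M$ nodes, equal Poisson arrival rates and finite buffers.

Suppose that the attempt probability of $n$ contenders decays regularly like $1/n$, and that the saturation throughput is eventually non-increasing. Let $M\to\infty$, with a relative spare capacity that is $O(1/M)$ but at least a power of $1/M$. *Our main result is that, whatever the buffer size, every solution of the reduced model predicts at most $u^*+o(1)$ packets per node, for an explicit constant $u^*<1$.* If the spare capacity is $b/M$, the buffers hold at least $M^2$ packets, and the saturation throughput is flat enough, we determine the limiting error exactly. The reduction then underestimates the mean queue length, by a fraction that is $O(b^{-2})$ for large $b$ and tends to one as $b\to0$.

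Finally, we fix $M$ and assume only that the $M$th contender lowers the saturation throughput. Just above capacity, and for large buffers, the reduced model then has at least three solutions. Two of them wrongly predict vanishing packet loss.

## 1. Introduction

A single cell WLAN with non-saturated nodes is a system of coupled queues, because the service that a node receives depends on how many other nodes contend. In the SDAR model of Panda and Kumar [1], each of $n$ non-empty nodes attempts with a probability $\beta_n$. The resulting Markov chain has one dimension per node. To compute with it, they retain only the length of a tagged queue and the number of other non-empty queues. The probability that another queue holds exactly one packet is then unknown, and is determined by a fixed point equation.

This *reduced model* keeps the number of contenders as a random variable. One might therefore expect it to describe how congestion builds up near capacity, and to recognize when capacity has been exceeded. This paper gives conditions under which it does neither.

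### 1.1 Literature Survey

Bianchi [2] introduced the decoupling approximation for saturated nodes. Kuriakose et al. [3] proposed using its attempt probabilities in a state dependent manner. The reduction to a tagged queue and a count of non-empty queues is due to Sykas et al. [4], and was applied to IEEE 802.11 in [5] and [1]. These papers support it by simulation. We know of no earlier rigorous analysis of its error near capacity, or of the number of its solutions.

More is known about approximations that decouple the nodes completely. Bordenave et al. [6] proved that decoupling gives the stability region of slotted ALOHA as the number of nodes grows. Cho et al. [7] showed that the decoupled backoff equations can have several solutions. Cano and Malone [8] exhibit numerically two solutions of decoupled non-saturated models just above capacity. They attribute this to the fact that such models ignore the instantaneous number of contenders. Our Theorem 5.1 shows that tracking this number does not remove the difficulty.

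Spare capacity of order $1/M$ is the scaling of the non-degenerate slowdown regime studied by Atar [9] and by Gupta and Walton [10]. We treat the unreduced chain by the usual method of polynomial test functions (see [11]). For the reduced model we borrow Nash's inequality, and the idea of decomposing a stationary flow into cycles (see [12]).

### 1.2 Preview of Contributions

Let $\Theta_n$ denote the saturation throughput of $n$ nodes. Our contributions are the following.

- For attempt probabilities of order $1/n$ (Assumptions (H1) and (H2)), and loads just below capacity, we prove a ceiling for every solution of the reduced model as $M\to\infty$. It predicts fewer than half of the nodes to be non-empty, and less than one packet per node (Theorem 4.1).
- Under a flatness condition on $\Theta_n$, and for large buffers, we find the limit law of the reduced model and its exact limiting error. The support of this law extends up to the ceiling (Theorem 4.2).
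- For fixed $M$ with $\Theta_{M-1}>\Theta_M$, loads just above capacity and large buffers, we prove that there are at least three solutions (Theorem 5.1).

Throughout, we compare the reduced model with the SDAR chain. We do not assess the SDAR chain as a model of the protocol.

### 1.3 Outline of the Paper

Sections 2 and 3 describe the two models. Section 4 treats large cells below capacity, and Section 5 treats a fixed cell above capacity. Section 6 concludes. All proofs are in the appendices.

## 2. Network Model and Assumptions

We use the finite buffer model of [1].

- There are $M$ nodes, each with a buffer of $K$ packets, $2\le K<\infty$. Packets arrive in independent Poisson processes of rate $\lambda$. We put $\Lambda=M\lambda$.
- If $n$ nodes are non-empty at a channel slot boundary, each attempts independently with probability $\beta_n\in(0,1)$.
- The slot has duration $L=\sigma$, $\sigma+T_s$ or $\sigma+T_c$, according as there are zero, one or several attempts. Here $\sigma>0$ and $T_s,T_c\ge0$.

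Let $Q_i$ be the length of queue $i$ at a slot boundary, let $S=\sum_iQ_i$, and let $N$ be the number of non-empty queues. Primes denote values at the next boundary. Then
$$Q_i'=\min(K,\;Q_i-D_i+A_i),\tag{1}$$
where $D_i$ indicates that node $i$ attempts alone. Given the attempts, the $A_i$ are independent Poisson variables with mean $\lambda L$. We call (1) the *exact chain*, and denote the stationary mean of $Q_1$ by $\bar Q$.

Put $D=\sum_iD_i$. We write $\mathsf P_n,\mathsf E_n$ for conditioning on $N=n$, and define
$$s_n=\mathsf E_nD,\qquad \ell_n=\mathsf E_nL,\qquad \Theta_n=s_n/\ell_n.$$
By *capacity* we mean $\Theta_M$.

## 3. The Reduced Model

Let $\mathcal M$ be the number of non-empty queues other than queue 1.

**Approximation 3.1** (Conditional Independence [4, 1])**.** When $N=n$, a non-tagged queue that is served holds exactly one packet with probability $q_n$, regardless of $Q_1$.

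For $q\in(0,1]^M$, this makes $(Q_1,\mathcal M)$ an irreducible chain, with stationary law $\tilde\pi$. A *solution* of the reduced model is a vector $q$ such that
$$q_n=\frac{\tilde\pi(1,n-1)}{\sum_{j=1}^K\tilde\pi(j,n-1)},\qquad 1\le n\le M.\tag{2}$$
These are the fixed points of the iterative method in [1, Section 5.1].

Given a solution, let $p$ be the law of $N$ under $\tilde\pi$. Let $h_n$ be the law of $Q_1$ given $Q_1>0$ and $N=n$, so that $q_n=h_n(1)$. The predicted mean queue length and aggregate throughput are
$$\tilde Q=\sum_{j,k}j\,\tilde\pi(j,k),\qquad \tilde\Theta=\frac{\sum_np(n)s_n}{\sum_np(n)\ell_n}.$$

Define a law $\nu$ for all $M$ queues as follows. Draw $N$ from $p$, choose $N$ queues uniformly, give them independent lengths with law $h_N$, and leave the others empty.

**Lemma 3.1.** *A solution exists for every $\lambda>0$. For any solution, $(Q_1,\mathcal M)$ has law $\tilde\pi$ under $\nu$. If $Q$ has law $\nu$ and $Q'$ is obtained from (1), then, for every function $F$,*
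$$\mathsf E\sum_iF(Q_i',N')=\mathsf E\sum_iF(Q_i,N).\tag{3}$$

*Proof:* See Appendix A. ∎

Unless stated otherwise, $\mathsf P$ and $\mathsf E$ refer to this pair $(Q,Q')$.

## 4. Large Cells Below Capacity

In this section the sequence $(\beta_n)$ and the slot durations are fixed, and $M\to\infty$. We assume:

- **(H1)** $n\beta_n=c_0+c_1/n+O(n^{-2})$, with $c_0>0$.
- **(H2)** $\Theta_n$ is non-increasing for $n\ge n_0$, for some $n_0$.

By (H1), the law of $(L,D)$ given $N=n$ converges at rate $1/n$. Let $s$ and $\Theta$ be the limits of $s_n$ and $\Theta_n$. Define $a$ and $v$ by
$$\Theta_n=\Theta\Big(1+\frac an+O(n^{-2})\Big),\qquad v=\frac12+\frac{\mathsf E(\Theta L-D)^2}{2s},$$
where the expectation is under the limit law. Then $a\ge0$ and $v>1/2$. The number $2v$ is the variance of arrivals minus departures at critical load, per successful transmission. Put
$$V(u)=(1+u)\big(v(1-u)-u^2\big),\qquad u^*=\frac{\sqrt{v^2+4v}-v}{2},\qquad x^*=\frac{u^*}{1+u^*}.$$
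Thus $u^*$ is the positive zero of $V$, and $\frac12<u^*<1$ and $\frac13<x^*<\frac12$.

### 4.1 The Ceiling

**Theorem 4.1.** *Assume (H1) and (H2). Let $\Lambda=\Theta_M(1-\epsilon_M)$, where $\epsilon_M=O(1/M)$ and $\epsilon_M\ge M^{-\kappa_0}$ for some constant $\kappa_0$. For each $M$, take any finite buffer size $K\ge2$ and any solution. Then, for every $x>x^*$, the probability $\mathsf P(N\ge xM)$ decays faster than every power of $M$, and*
$$\limsup_{M\to\infty}\tilde Q\le u^*.$$

*Proof:* See Appendices B–D. ∎

**Remarks 4.1.** The proof balances the backlog carried across the cut between $N=n-1$ and $N=n$. The reduced model forgets everything about the non-tagged queues except $N$, so downward crossings carry the backlog that is typical of the higher level. Beyond $x^*M$, they would carry away more than upward crossings bring in. Below capacity, the states above the cut cannot supply the difference.

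### 4.2 The Limit Law and the Error

**Theorem 4.2.** *Assume (H1), (H2) and $a<v$. Let $\Lambda=\Theta_M(1-b/M)$, with $b>0$ fixed.*

*(i) If $K/\log M\to\infty$, then, for any choice of solutions, $N/(M-N)$ converges in law to a variable $U$ with density*
$$f(u)\;\propto\;\frac1{V(u)}\exp\Big(-\int_{u^*/2}^u\frac{b+a/w}{V(w)}\,dw\Big),\qquad 0<u<u^*.\tag{4}$$
*Moreover, $\tilde Q\to\mathsf EU$.*

*(ii) If $K\ge M^2$, then the exact chain satisfies $\bar Q\to(v-a)/b$.*

*(iii) If $K\ge M^2$, then $1-\tilde Q/\bar Q$ converges to*
$$e(b)=\frac{\mathsf E[(v+1)U^2+U^3]}{v-a}>0,\qquad\text{and}\qquad 1-\frac{bu^*}{v-a}\le e(b)\le\frac{2v(v+2)}{b^2}.$$

*Proof:* See Appendix E. ∎

**Remarks 4.2.** In this regime the accuracy of the reduction is governed by $b=M(1-\Lambda/\Theta_M)$. We give two examples that satisfy the hypotheses.

Slotted ALOHA ($T_s=T_c=0$) with $\beta_n=1/(n+1)$ has $s_n=(1+1/n)^{-n}$. Hence $a=1/2$, $v=1-1/(2e)$ and $u^*\approx0.583$.

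Bianchi's equations, with minimum window 32 and unlimited doubling, are
$$\beta_n=\frac{2(1-2\gamma)}{33(1-2\gamma)+32\gamma},\qquad \gamma=1-(1-\beta_n)^{n-1}.$$
Here $n\beta_n$ is analytic in $1/n$, and equals $\ln2\,\big(1-(7+\frac12\ln2)/n\big)+O(n^{-2})$. This gives
$$a=\Theta\Big[7T_c-\Big(\frac7{\ln2}-\frac{15}2\Big)(T_c+2\sigma)\Big].$$
Since $\Theta<1/T_s$, we have $0<a<1/2$ whenever $1.2\,\sigma\le T_c\le T_s/9$. This covers RTS/CTS access with long frames.

## 5. A Fixed Cell Above Capacity

Assumption (H1) excludes bounded contention windows. The next result needs neither (H1) nor (H2).

**Theorem 5.1.** *Fix $M\ge2$ and suppose that $\Theta_{M-1}>\Theta_M$. There is a $\Lambda_1>\Theta_M$ such that, for each $\Lambda\in(\Theta_M,\Lambda_1)$ and all sufficiently large $K$, the reduced model has at least three solutions. As $K\to\infty$, two of them satisfy $\tilde\Theta\to\Lambda$, and the third satisfies $\tilde\Theta\to\Theta_M$. The throughput of the exact chain tends to $\Theta_M$.*

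*Proof:* See Appendix F. ∎

**Remarks 5.1.** Panda and Kumar observe a throughput peak above $\Theta_M$ and explain it by the finiteness of the buffers. At a fixed load, the excess throughput of the exact chain does vanish as $K$ grows. The reduced model has solutions for which it persists. We make no claim about which solution a given iteration reaches.

## 6. Conclusion

We analyzed the conditional independence approximation for the SDAR chain near capacity. Under (H1) and (H2), and in the load range of Theorem 4.1, it predicts less than one packet per node in a large cell. For $a<v$ and large buffers, we obtained its limiting error, which passes from zero to 100% as $M(1-\Lambda/\Theta_M)$ decreases. For $\Theta_{M-1}>\Theta_M$ and large buffers, we showed that the fixed point equations have spurious solutions just above capacity. Uniqueness below capacity, and the relative error when $a\ge v$, remain open.

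## Appendix A. Proof of Lemma 3.1

The reduced chain moves from $(j,k)$ to $(j-1,k)$ with probability at least some $c>0$. This bound is uniform in $q$, and in $\lambda$ on compact subsets of $(0,\infty)$. Hence $\tilde\pi(1,k)\ge c^{j-1}\tilde\pi(j,k)$, and the right side of (2) is at least some $\delta>0$. It therefore defines a map of $[\delta,1]^M$ into itself, continuous in $(\lambda,q)$. Brouwer's theorem gives a solution.

Given a solution, consider the chain on *sets* of non-empty queues in which a served queue holds one packet with probability $q_N$. This chain is irreducible and symmetric, so its stationary law is exchangeable. Its image $(\mathbf 1_{\{Q_1>0\}},\mathcal M)$ is also an irreducible Markov chain.

Sum the balance equations for $\tilde\pi$ over $j\ge1$ and use (2). This shows that the image of $\tilde\pi$ is stationary for the latter chain. Thus $\tilde\pi(Q_1>0\mid N=n)=n/M$, and so $(Q_1,\mathcal M)$ has law $\tilde\pi$ under $\nu$.

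Approximation 3.1 is exact under $\nu$. Hence $(Q_1',\mathcal M')$ also has law $\tilde\pi$, and exchangeability gives (3). ∎

## Appendix B. Estimates for One Channel Slot

In Appendices B–E, the hypotheses of Theorem 4.1 hold and $M$ is large. Constants $c,C$ do not depend on $M$, $K$ or the solution. A quantity is *negligible* if it decays faster than every power of $M$. We write $\nabla\psi(n)=\psi(n)-\psi(n-1)$ and $x_m=m/M$. For the level $n$ under discussion, we put
$$x=\frac nM,\quad y=1-x,\quad u=\frac xy,\quad \varsigma=y(x+vy),\quad \zeta_n=q_n-y.$$
Let $\mathrm{geo}_x(j)=yx^{j-1}$ for $j\ge1$. Let $\mathbf e_j$ be the unit vector at $j$, and set $h_0=\mathbf e_1$ and $q_0=1$. Fix $\kappa\ge\kappa_0+4$, and put $R=\lceil10\kappa\log M\rceil$.

### B.1 The Marks of a Slot

Let $I$ indicate that a queue holding exactly one packet is served. Let $B$ count the queues with $Q_i-D_i=0$ and $A_i>0$. The *marks* of the slot are its type, $I$ and $B$. We have
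$$\Delta:=N'-N=B-I\ge-1,\qquad \mathsf P_n(B=k)\le C^k/k!.$$
Since $N$ and $N'$ have the same law,
$$J_n:=\mathsf P(N<n\le N')=\mathsf P(N=n,\,N'=n-1)\le\min\{p(n),p(n-1)\}.$$

Let $H$ be the conditional mean, given $N$ and the marks, of the empirical law of the non-zero $Q_i'$. By (3),
$$h_n=\mathsf E[H\mid N'=n],\qquad n\ge1.\tag{B.1}$$

Let $T$ be the kernel that adds a Poisson$(\lambda L)$ variable and truncates at $K$. Let $\iota$ be the law of that variable, conditioned to be positive and truncated. Put $h_m^-(j)=h_m(j+1)/(1-q_m)$. On $\{N=m\}$,
$$N'H=(m-D)\,h_mT+(D-I)\,h_m^-T+B\,\iota.$$
Let $h_m^+$ be the image of $h_m$ under $j\mapsto\min(K,j+1)$. Expanding $T$ and $\iota$ in $\lambda$ gives, in $\ell^1$,
$$N'(H-h_m)=x_m\Lambda L(h_m^+-h_m)+(D-I)(h_m^--h_m)+B(\mathbf e_1-h_m)+O\Big(\frac{1+B}M\Big).\tag{B.2}$$

We compare the marks with a limit law $\mathsf P^x$. Under $\mathsf P^x$, the slot type has its limit law. Given the type, $B$ and $I$ are independent, with laws Poisson$(y\Theta L)$ and Bernoulli$(yD)$. Let $\dot{\mathsf P}^x$ be the derivative of this law with respect to $\mathsf P(I=1\mid D=1)$.

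For $n\le M/2$ and $m\le n+1$, (H1) and the Poisson approximation give, for each value of the marks with $B=k$,
$$\mathsf P_m=\mathsf P^x+\zeta_m\dot{\mathsf P}^x+O\Big(\frac{1+|n-m|}{n}\,\frac{C^k}{k!}\Big).\tag{B.3}$$
Conditioning on the slot type gives
$$\begin{gathered}\mathsf E^x\Delta=0,\qquad \mathsf E^x\Delta^2=2s\varsigma,\qquad \mathsf E^x[\Delta(y\Theta L-B)]=-sy,\\ \mathsf E^x[\Delta(x\Theta L+B-I/y)]=s(x+2vy).\end{gathered}\tag{B.4}$$
In particular, $\sum_{k\ge1}k\,\mathsf P^x(\Delta\ge k)=s\varsigma$. The function $V$ enters through the identity
$$x+2vy-\varsigma/y^2=y^2V(u).\tag{B.5}$$

### B.2 Drift Bounds

Let $\varphi(0)=0$, and suppose that the increments $\varphi'(j)=\varphi(j+1)-\varphi(j)$ satisfy $0<\varphi'(j)\le\varphi'(j+1)\le z\varphi'(j)$, where $1<z\le3/2$. If $N=n$ and $Q_i=j$, then
$$\mathsf E[\varphi(Q_i')-\varphi(j)\mid Q]\le\varphi'(j)\Big[\lambda\ell_n\Big(1+\frac{C(z-1)}M\Big)-\mathbf 1_{\{j>0\}}\frac{s_n}{nz}\Big].$$
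Now $\lambda\ell_n=(s_n/n)(x\Lambda/\Theta_n)$. The second factor is at most $1-\epsilon_M$ for all $n$, and at most $0.6$ for $n\le M/2$.

First take $\varphi'(j)=z^j$ with $z=1+\epsilon_M/2$. By (3),
$$\mathsf E(1+\epsilon_M/2)^{Q_1}\le C/\epsilon_M.\tag{B.6}$$
The same bound holds for the stationary exact chain.

From now on, let $\varphi'(j)=\min\{1,(3/2)^{j-R}\}$ and $\Phi=\sum_i\varphi(Q_i)$. Note that $(3/2)^{-R}\le M^{-4\kappa}$. The drift of $\Phi$ is always at most $C$, and
$$\mathsf E[\Phi'-\Phi\mid Q]\le CM^{-4\kappa}-\frac cM\sum_i\varphi'(Q_i)\qquad\text{if }N\le M/2.\tag{B.7}$$

Put $g(j)=j-\varphi(j)\in[0,R]$, and define the truncated backlog $Y=\sum_ig(Q_i)$. Let $G_n=\mathsf E[Y-Y';N\ge n]$. Applying (3) to $Y\mathbf 1_{\{N\ge n\}}$, and to $\Phi$, gives two expressions:
$$\begin{aligned}G_n&=\mathsf E\big[Y'(\mathbf 1_{\{N'\ge n\}}-\mathbf 1_{\{N\ge n\}})\big]\\ &=\sum_{k\ge n}p(k)\ell_k(\Theta_k-\Lambda)+\mathsf E[\text{packets lost};N\ge n]-\mathsf E[\Phi'-\Phi;N<n].\end{aligned}\tag{B.8}$$
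The first gives $|G_n|\le MR\,p(n)$. Hence, for $n_0\le n\le M/2$,
$$cM^{-\kappa_0}\,\mathsf P(N\ge n)-CM^{-4\kappa}\le G_n\le MR\,p(n).\tag{B.9}$$

Call $n$ *visible* if $\frac12M^{1/3}\le n\le\frac12M-1$ and $p(n)\ge M^{-\kappa}$. We have $p(n+1)\ge cp(n)$ for such $n$. Together with (B.9), this shows that
$$p(m)\ge M^{-2\kappa}\quad\text{if $n$ is visible and }n/2\le m\le n+1.\tag{B.10}$$

## Appendix C. Local Equilibrium

**Lemma C.1.** *If $M^{1/4}\le m\le M/2$ and $p(m)\ge M^{-2\kappa}$, then $\|h_m-\mathrm{geo}_{x_m}\|_1\le M^{-1/30}$.*

*Proof:* Unmarked norms in this proof are $\ell^2$ norms. For a law $h$ on $\{1,\dots,K\}$, define
$$(\mathcal T_xh)(0)=h(1),\qquad(\mathcal T_xh)(j)=h(j+1)-xh(j),\quad 1\le j<K.$$
Then $\|\mathcal T_x^{-1}\|\le1/y$. Put $\Psi(n,h)=\mathcal T_xh-y\mathbf e_0$, and write $\Psi(n,h_n)=(\zeta_n,\phi_n)$.

Take a smooth function $\chi$ with values in $[0,1]$, support in $[\frac12,\frac32]$ and $\chi(1)=1$. Put $\chi_n=\chi(n/m)$ and
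$$w_n=\chi_n\Psi(n,h_n),\qquad Z=\chi_{N'}\Psi(N',H)-w_N.$$
By (B.1) and (B.2),
$$w_{N'}=\mathsf E[w_N+Z\mid N'],\qquad\|Z\|\le C(1+B)/m.\tag{C.1}$$

*Step 1: the drift.* Extend $\phi_n$ by $\phi_n(0)=\phi_n(K)=0$. For $m/2\le n\le3m/2$, averaging over the marks gives
$$\mathsf E_n\Delta=-s\zeta_n+O(1/m),\qquad n\,\mathsf E_n[H-h_n]=s\big[\nabla\phi_n+\zeta_n(h_n-\mathbf e_1)\big]+O(1/m).$$
Here $\nabla$ acts on $j$. We have $\mathcal T_x\nabla\phi=(\phi(1),\mathcal A\phi)$, where
$$\mathcal A\phi(j)=x\phi(j-1)-(1+x)\phi(j)+\phi(j+1).$$
Replace $s\zeta_n$ by $-\mathsf E_n\Delta$ in the terms that contain it, after adding and subtracting $s\chi_n^2\zeta_n^2/n$. This gives
$$\langle w_n,\mathsf E_nZ\rangle=\frac{s\chi_n^2}n\big(\langle\phi_n,\mathcal A\phi_n\rangle-\zeta_n^2\big)+\frac{\mathsf E_n\Delta}m\langle w_n,F_n\rangle+O(m^{-2}),\tag{C.2}$$
where
$$F_n=m\,\partial_n[\chi_n\Psi(n,h)]_{h=h_n}-\frac mn\chi_n\big(\mathcal T_x(h_n-\mathbf e_1)+\mathbf e_0+\mathbf e_1\big).$$

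Now $\langle\phi,\mathcal A\phi\rangle=-\frac{1+x}2\|\nabla\phi\|^2$. Also $\|\phi\|_\infty^2\le2\|\phi\|\|\nabla\phi\|$ and $\|\phi\|^2\le\|\phi\|_1\|\phi\|_\infty$. Since $\|\phi_n\|_1\le2$, we obtain Nash's inequality $\|\nabla\phi_n\|^2\ge\|\phi_n\|^6/64$. The first term of (C.2) is therefore at most $-c\|w_n\|^6/m$.

The vector $F_n$ is a bounded Lipschitz function of $(n/m,h_n)$. By the bound on $\mathcal T_x^{-1}$,
$$\chi_n\|h_n-h_{n-1}\|\le C(\|w_n-w_{n-1}\|+1/m).$$
Hence the increments of $\langle w_n,F_n\rangle$ satisfy the same bound.

*Step 2: convexity.* Fix an integer $k\ge2$, and put
$$|w|_*=(\|w\|^2+1/m)^{1/2},\qquad \mathcal I_j=\mathsf E|w_N|_*^j,$$
$$\Omega_l=(|w_l|_*+|w_{l-1}|_*)^{2k-2},\qquad \mathcal D=\sum_lJ_l\Omega_l\|w_l-w_{l-1}\|^2.$$
Then $\sum_lJ_l\Omega_l\le C\mathcal I_{2k-2}$.

The value of $|\cdot|_*^{2k}$ at a point $\tilde w$ exceeds that of its tangent plane at $w$ by at least $c\|\tilde w-w\|^2(|\tilde w|_*+|w|_*)^{2k-2}$. Apply this with $\tilde w=w_N+Z$ and $w=w_{N'}$. The linear term has mean zero by (C.1). Keeping only the event $\Delta=-1$ in the quadratic term, we get
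$$c\mathcal D-Cm^{-2}\mathcal I_{2k-2}\le\mathsf E|w_N+Z|_*^{2k}-\mathsf E|w_N|_*^{2k}.$$
Expand the right side about $w_N$ and use (C.2). With $\psi(n)=|w_n|_*^{2k-2}\langle w_n,F_n\rangle$, we find
$$\mathcal D+\frac1m\mathcal I_{2k+4}\le\frac Cm\big|\mathsf E[\psi(N)\Delta]\big|+\frac C{m^2}\mathcal I_{2k-2}.\tag{C.3}$$

*Step 3: the remaining term.* The two expressions for $J_l$ give
$$\mathsf E[\psi(N)\Delta]=\mathsf E\sum_{N<l\le N'}\big(\psi(N)-\psi(l)\big).$$
Jumps $\Delta>\log M$ make a negligible contribution, which can be absorbed because $\mathcal I_{2k-2}\ge m^{1-k}$. Step 1 gives $|\nabla\psi(l)|\le C\Omega_l(\|w_l-w_{l-1}\|+1/m)$. By Cauchy–Schwarz,
$$\big|\mathsf E[\psi(N)\Delta]\big|\le C\log M\,\Big(\sqrt{\mathcal D\,\mathcal I_{2k-2}}+\frac{\mathcal I_{2k-2}}m\Big).$$
Substitution in (C.3) yields $\mathcal I_{2k+4}\le C(\log^2M/m)\,\mathcal I_{2k-2}$. By Hölder's inequality,
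$$p(m)\|w_m\|^{2k+4}\le\mathcal I_{2k+4}\le(C\log^2M/m)^{(2k+4)/6}.$$
Choosing $k$ large gives $\|w_m\|\le M^{-1/28}$. Thus $h_m$ is within $2M^{-1/28}$ of $\mathrm{geo}_{x_m}$ in $\ell^2(\{1,\dots,K\})$.

Let $r=\lceil2\log M\rceil$. If $K\le r$, write the $\ell^1$ distance as $2\sum(h_m-\mathrm{geo}_{x_m})^+$. Otherwise, write it as $2\sum(\mathrm{geo}_{x_m}-h_m)^+$. In both cases it is at most $4\sqrt r\,M^{-1/28}+2^{1-r}$. ∎

We next show that $p$ varies slowly. Define
$$W_i=\mathsf E^x(\Delta-i)^+,\qquad W(z)=\sum_{i\ge0}W_iz^i.$$
This function is entire, $W(1)=s\varsigma$, and
$$(1-z)W(z)=\sum_{k\ge1}\mathsf P^x(\Delta\ge k)(1-z^k).$$
So $W$ has no zero in the closed unit disc. The coefficients of $1/W$ therefore decay exponentially, uniformly for $x\le1/2$. For any bounded sequence $\psi$,
$$\begin{aligned}(W*\nabla\psi)(l)&=\mathsf P^x(\Delta=-1)\psi(l)-\sum_{k\ge1}\mathsf P^x(\Delta\ge k)\psi(l-k),\\ (W*\nabla^2\psi)(l+1)&=\mathsf E^x\psi(l-\Delta)-\psi(l).\end{aligned}\tag{C.4}$$

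Extend $p$ by zero. For $l\le n$, equate the two expressions for $J_l$ and apply (B.3). Up to the errors in (B.3), the result is
$$(W*\nabla p)(l)=-\sum_{k\ge0}\mathsf P^x(D=1,B=k)\,\zeta_{l-k}\,p(l-k).$$
Inverting the convolution gives, for $1\le n\le M/2$,
$$\nabla p(n)=-\sum_{i\ge0}\alpha_i\zeta_{n-i}p(n-i)+O\Big(\frac1n\sum_{i\ge0}e^{-ci}p(n-i)\Big),\tag{C.5}$$
where $|\alpha_i|\le Ce^{-ci}$ and $\sum_i\alpha_i=s/W(1)=1/\varsigma$.

**Lemma C.2.** *Let $n$ be visible and $2n/3\le m\le n+1$. With $c$ as in (C.5), we have $p(m-i)\le e^{ci/2}p(m)$ for all $i\ge0$, and $p(m-1)/p(m)=1+O(M^{-1/30})$.*

*Proof:* Let $l\le m$ maximize $p(l)e^{cl/2}$. By (B.10), $m-l=O(\log M)$. If $l<m$, then $p(l+1)\le e^{-c/2}p(l)$. But (C.5), Lemma C.1 and the choice of $l$ give $|\nabla p(l+1)|\le CM^{-1/30}p(l)$, a contradiction. Hence $l=m$, which is the first claim. The second follows from (C.5). ∎

## Appendix D. Proof of Theorem 4.1

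Put $\bar Y_n=\mathsf E_nY=n\sum_jh_n(j)g(j)$. For $x\le1/2$, the mean of $\varphi$ under $\mathrm{geo}_x$ is $O(M^{-4\kappa})$. Hence Lemma C.1 gives $\bar Y_n=M(u+o(1))$ at visible levels.

**Lemma D.1.** *Uniformly over visible $n$ with $x$ bounded away from zero,*
$$G_n=p(n)\big(s(x+2vy)+o(1)\big)-\sum_{k\ge1}p(n-k)\,\mathsf P_{n-k}(\Delta\ge k)\,(\bar Y_n-\bar Y_{n-k}).\tag{D.1}$$

*Proof:* In the first line of (B.8) we may replace $Y'$ by
$$Y'-\bar Y_n=(Y'-\bar Y_N)+(\bar Y_N-\bar Y_n).$$
The second part gives the sum in (D.1).

For the first part, let $n-\log M\le m\le n$. By Lemma C.1, $\mathrm{geo}_{x_m}(K+1)\le M^{-1/30}$, and hence $h_m(K)=O(M^{-1/30})$. So truncation at $K$ does not affect the leading terms of (B.2), and
$$\mathsf E_m[Y'\mid\text{marks}]-\bar Y_m=x\Theta L+B-I/y+o(1)(1+B).$$
A jump of size $k\ge1$ crosses the cut from $k$ different levels, while a downward crossing is counted with sign $-1$. By Lemma C.2 and (B.3), the first part therefore contributes
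$$p(n)\big(\mathsf E^x[\Delta(x\Theta L+B-I/y)]+o(1)\big).$$
Now apply (B.4). ∎

Suppose that the first claim of the theorem fails. Then, for some $\hat x\in(x^*,1/2)$ and some $\kappa_1\ge0$, we have $\mathsf P(N\ge\hat xM)\ge M^{-\kappa_1}$ along a subsequence. Take $\kappa=\kappa_0+\kappa_1+4$. By (B.9), every $n\in[x^*M,\hat xM]$ is visible and has $G_n>0$.

Since $V<0$ beyond $u^*$, (B.5) provides an interval $[x_-,x_+]\subset(x^*,\hat x)$ and a constant $\varrho$ such that
$$\frac{x+2vy}{\varsigma}<\varrho<\frac1{y^2}=\frac{du}{dx}\qquad\text{on }[x_-,x_+].$$
Let $n$ maximize $\bar Y_n-\varrho n$ over $[x_-M,x_+M]$. Then $n/M\to x_+$, so $\bar Y_n-\bar Y_{n-k}\ge\varrho k$ for $k\le\log M$. Larger $k$ contribute negligibly to (D.1). Hence
$$G_n/p(n)\le s(x+2vy)-\varrho s\varsigma+o(1)<0.$$
This contradiction proves the first claim.

In particular, $\mathsf P(N>M/2-1)$ is negligible. Taking expectations in (B.7) gives
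$$\mathsf P(Q_1\ge R)\le\mathsf E\varphi'(Q_1)\le CM^{-4\kappa}.\tag{D.2}$$
Since $\varphi(j)\le j\varphi'(j)$, (B.6) and Cauchy–Schwarz give $\mathsf E\varphi(Q_1)\to0$. Thus $\tilde Q=\mathsf E\bar Y_N/M+o(1)$. As $\bar Y_n\le nR$, the levels that are not visible contribute $o(1)$. Therefore
$$\tilde Q=\mathsf E\Big[\frac N{M-N};\,N\le M/2\Big]+o(1),\tag{D.3}$$
and the second claim follows. ∎

## Appendix E. Proof of Theorem 4.2

We take $\kappa_0=2$. For large $M$, we have $K>R+1$.

### E.1 A Sharper Estimate Below the Ceiling

Fix $0<\bar x<\hat x<x^*$. On vectors $t=(t(1),\dots,t(R))$, extended by $t(0)=t(R+1)=0$, define
$$\mathcal Bt(j)=\mathcal At(j)+(j-1+y/\varsigma)\,x^j\,t(1).$$
The off-diagonal entries of $\mathcal B$ are non-negative, and
$$\sum_{j\ge1}(j-1+y/\varsigma)x^j=1-\frac{V(u)}{u+v}.$$
For $x\le\hat x$, this sum stays a fixed distance below 1. Choose $z\in(1,3/2)$ so close to 1 that $z^R\le M$, and that the sum remains at most 1 when its $j$th term is multiplied by $z^j$. Then
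$$\sum_jz^j\mathcal B_{ji}\le(z-1)(x-1/z)\,z^i.$$
In this subsection, $\|t\|=\sum_{j=1}^Rz^j|t(j)|$. The triangle inequality gives
$$\|t-\delta\mathcal Bt\|\ge(1+c\delta)\|t\|\qquad(\delta>0,\ x\le\hat x).\tag{E.1}$$

Put $t_n(j)=\sum_{i>j}h_n(i)-x^j$ and $d_n=\|t_n\|$, with $t_n=0$ for $n\le0$. Then $t_n(1)=-\zeta_n$ and $d_n\le CM$.

**Lemma E.1.** $\mathsf E[d_N;\,M^{1/3}\le N\le\bar xM]\le C/M$.

*Proof:* Let $n\le\hat xM$ be visible. We write $\mathsf o(d)$ for any quantity bounded by $\sum_{-1\le i\le\log^3M}\tau_id_{n-i}$, where the weights $\tau_i\ge0$ do not depend on $n$ and $\sum_i\tau_i\to0$. Put
$$\mathrm{osc}_n=\sum_{i\ge-1}e^{-ci}\|t_{n-i}-t_n\|.$$
Let $\mathcal E$ denote any quantity of the form $O(\mathrm{osc}_n)+\mathsf o(d)$.

*Step 1: reversing one slot.* By Lemmas C.1 and C.2, products of two deviations are $\mathsf o(d)$. So (C.5) gives, for $-1\le k\le\log M$,
$$\frac{p(n-k)}{p(n)}=1+\frac{k\zeta_n}{\varsigma}+C^k\big(\mathcal E+O(1/n)\big).$$
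Let $F$ be a function of the marks with polynomial growth. By (B.3),
$$\mathsf E[F\mid N'=n]=\mathsf E^xF+\zeta_n\dot{\mathsf E}^xF+\frac{\zeta_n}\varsigma\mathsf E^x[\Delta F]+\mathcal E+O(1/n).$$
We have $\dot{\mathsf E}^x\Delta=-s$ and $\dot{\mathsf E}^x(y\Theta L-B)=0$. Hence, by (B.4), and up to $\mathcal E+O(1/n)$,
$$\mathsf E[\Delta\mid N'=n]=s\zeta_n,\qquad\mathsf E[y\Theta L-B\mid N'=n]=-\frac{sy}\varsigma\zeta_n.\tag{E.2}$$

*Step 2: linearization.* Sum (B.2) over the coordinates above $j$. With $t=t_m$, its main terms become
$$\begin{aligned}&x_m^j\big((1-x_m)\Lambda L-B\big)+x_m\Lambda L\big(t(j-1)-t(j)\big)-Bt(j)\\&\qquad+\frac{D-I}{1-q_m}\Big(t(j+1)-x_mt(j)-x_m^jt(1)-t(1)t(j)\Big).\end{aligned}$$
We take the expectation given $N'=n$. The factor $1/(1-q_m)$ cancels against the probability of $D-I=1$. The error in (B.2) then contributes $\mathsf o(d)+O(1/M)$ in the present norm, because $T$ acts on tails as a Poisson mixture of shifts. By (D.2) and (B.10), $z^R|t_m(R+1)|\le1/M$, so we may replace $t_m(R+1)$ by zero.

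The terms that contain $t$ have expectation $s(\mathcal At_n(j)-x^jt_n(1))$, up to $\mathcal E+O(1/M)$. The first term is evaluated by (E.2). So is the term
$$n(x^j-x_N^j)=jx^j\Delta+O(\Delta^2/M),$$
which arises when (B.1) is written in terms of $t$. The vectors $(x^j)$ and $(jx^j)$ have norm $O(x)$, so the errors $O(1/n)$ in (E.2) become $O(1/M)$. Altogether,
$$n\big(t_n-\mathsf E[t_N\mid N'=n]\big)=s\mathcal Bt_n+\mathcal E+O(1/M).\tag{E.3}$$

*Step 3: the oscillation.* The derivation of (E.3) also applies at every level $l\in[n-\log^3M,n]$. At such a level, the law of $\Delta$ given $N'=l$ is within $O(M^{-1/30})$ of its law under $\mathsf P^x$, and has factorially decaying tails. Hence
$$\|\mathsf E^xt_{l-\Delta}-t_l\|\le CM^{-1/30}\sum_{-1\le i\le C\log^2M}d_{l-i}+\frac C{nM}.$$
By (C.4) and the exponential decay of $1/W$, a bound of the same form holds for $\|\nabla^2t_{l+1}\|$ when $0\le n-l=O(\log^2M)$. With $r=\lceil\log M\rceil$, we have
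$$\|\nabla t_l\|\le\frac{d_l+d_{l-r}}r+\sum_{0\le i<r}\|\nabla^2t_{l-i}\|.$$
It follows that $\mathrm{osc}_n=\mathsf o(d)+O(1/M)$. By (E.1) and (E.3),
$$(n+c)\,d_n\le n\,\mathsf E[d_N\mid N'=n]+\mathsf o(d)+C/M.\tag{E.4}$$

*Step 4: summation.* Put $\omega(0)=0$ and
$$\omega(n)=\Big[1+(M^{1/3}/n)^{\log^2M}+\big(n/(\bar xM)\big)^{\log^2M}\Big]^{-1}.$$
This weight is at least $1/3$ on $[M^{1/3},\bar xM]$, and is negligible outside $[\frac12M^{1/3},\hat xM]$.

Multiply (E.4) by $p(n)\omega(n)$ and sum over visible $n\le\hat xM$. Adding all other levels to the left side costs $O(M^{3-\kappa})$. Near visible levels, $p\omega$ is constant up to a factor $1+o(1)$ over distances $\log^3M$. Also $\mathsf E_m\Delta=O(M^{-1/30})$ there, so Taylor's formula gives
$$\mathsf E_m[N'\omega(N')]=(m+o(1))\,\omega(m).$$
We obtain
$$\mathsf E[(N+c)\,\omega(N)d_N]\le\mathsf E[(N+o(1))\,\omega(N)d_N]+C/M.$$
This proves the lemma. ∎

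### E.2 The Lower Tail of $N$

Fix $\eta\in(0,1/3]$ with $a<(1-\eta)v$. The next lemma also applies to the stationary exact chain. For that chain, $q_n$ denotes the probability that a served queue holds one packet, given $N=n$.

**Lemma E.2.** *For $M^{1/3}\le m\le M/5$,*
$$\mathsf E(1+N)^{-\eta}\le Cm^{-\eta}+C\,\mathsf E[N^{1-\eta}\zeta_N^+;\,N\le2m].$$

*Proof:* Let $\psi(n)=\max(n,n_1)^{2-\eta}$ for $n\le m$, where $n_1$ is a large constant. Continue $\psi$ as a non-decreasing function that is smooth on the scale $m$ and constant beyond $3m/2$.

The drift $\mathsf E_n\psi(N')-\psi(n)$ is affine in $q_n$, with slope in $[-Cn^{1-\eta},0]$. We evaluate it at $q_n=y$.

- For $n\le n_1$, it is at least $c$.
- For $n_1<n\le m/2$, Taylor's formula bounds it below by $(2-\eta)s\,n^{-\eta}\big((1-\eta)v-a-C/n-Cx\big)$.
- For $n>m/2$, it is $O(m^{-\eta})$. For $n>2m$ it vanishes, whatever $q_n$ is.

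So, at $q_n=y$, the drift is at least $c(1+n)^{-\eta}-Cm^{-\eta}$. The actual drift has mean zero, and the lemma follows. ∎

### E.3 Proof of Part (i)

We always have $\zeta_n^+\le x$, so $n^{1-\eta}\zeta_n^+\le M^{-\eta}$ for $n\le M^{1/3}$. Lemma E.2 with $m=x^*M/3$, together with Lemma E.1, gives $\mathsf E(1+N)^{-\eta}\le CM^{-\eta}$. Hence any subsequential limit law $\mu$ of $N/M$ has no atom at zero. By Theorem 4.1, it is carried by $(0,x^*]$.

Let $\psi$ be smooth, with compact support in $(0,x^*)$. Multiply (D.1) by $\psi(n/M)$ and sum over $n$. Levels that are not visible cause a total error $O(M^2R\,M^{-\kappa})=o(1)$.

By (D.2), the last two terms in (B.8) are $O(M^{1-4\kappa})$. Also $M\ell_n(\Theta_n-\Lambda)=s(b+a/u)+o(1)$ for $x$ bounded away from zero. So the left side converges to
$$s\int\psi(x)\int_{(x,x^*]}(b+a/u)\,d\mu\;dx.$$

On the right side, write $\bar Y_n=Mu+\delta_n$, where $|\delta_n|\le Md_n+1$. By (B.5), the terms without $\delta$ converge to $s\int\psi\,y^2V(u)\,d\mu$.

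Put $c_{n,k}=\psi(n/M)p(n-k)\mathsf P_{n-k}(\Delta\ge k)$. The terms with $\delta$ equal
$$-\sum_n\delta_n\sum_{k\ge1}(c_{n,k}-c_{n+k,k}).$$
At visible levels, the inner sum is $o(p(n))$, by Lemmas C.1 and C.2. At other levels it is $O(p(n))$. By Lemma E.1, the total tends to zero.

It follows that, in the variable $u$, the limit law has a density $f$ on $(0,u^*)$, and
$$V(u)f(u)=\mathsf E[b+a/U;\,U>u].\tag{E.5}$$
An atom at $u^*$ would force $f(u)\ge c/(u^*-u)$, which is not integrable. So there is no such atom. Differentiating (E.5) gives (4), and normalization determines the limit uniquely. Finally, $\tilde Q\to\mathsf EU$ by (D.3). ∎

### E.4 Proof of Part (ii)

In this subsection, expectations refer to the stationary exact chain. Lemma E.2 with $m=M^{1/3}$ shows that $N\to\infty$ in probability. By (B.6) and $K\ge M^2$, truncation has a negligible effect on the mean drifts of $\sum Q_i^2$, $S^2$ and $\sum Q_i^3$. Terms containing a factor $S$ are read as zero when $N=0$.

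Put $r_n=(1-x\Lambda/\Theta_n)/n>0$. A non-empty queue has drift $-s_nr_n$. We have $r_n\ge c/n$ for $n\le M/2$, and
$$1-\Lambda/\Theta_n=b/M+ar_n+O(n^{-2}).$$
The three mean drifts vanish, and this gives
$$\mathsf E[s_NSr_N]\to s,\qquad\mathsf E\big[s_NS(1-\Lambda/\Theta_N)\big]\to sv,\qquad\mathsf E\Big[r_N\sum_iQ_i^2\Big]\le C\big(1+\mathsf E[S/N]\big).$$
The first two relations yield
$$\frac bM\,\mathsf E[s_NS]=s(v-a)+O\big(\mathsf E[S/N^2]\big)+o(1).\tag{E.6}$$

The first relation also gives $\mathsf E[S/N;N\le M/2]\le C$, and hence $\mathsf E[S/N^2]\le C+4\,\mathsf ES/M^2$. By (E.6), $\mathsf ES=O(M)$, and so $\mathsf E[S/N]=O(1)$.

Since $(S/N)^2\le\sum_iQ_i^2/N$, the third relation gives $\mathsf E[(S/N)^2;N\le M/2]\le C$. As $N\to\infty$ in probability, Cauchy–Schwarz now gives $\mathsf E[S/N^2]\to0$. Finally, $\mathsf E[|s_N-s|\,S]=O(1)$. Thus (E.6) shows that $\bar Q=\mathsf ES/M\to(v-a)/b$. ∎

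### E.5 Proof of Part (iii)

Integrate (E.5) against $1$ and against $2u$. This gives
$$\mathsf EV(U)=b\,\mathsf EU+a,\qquad 2\,\mathsf E[UV(U)]=b\,\mathsf EU^2+a\,\mathsf EU.$$
Since $V(u)=v-(v+1)u^2-u^3$, the first identity gives the formula for $e(b)$. The second gives
$$\mathsf EU^2\le2v\,\mathsf EU/b\le2v(v-a)/b^2.$$
The upper bound on $e(b)$ now follows from $U<1$, and the lower bound from $\mathsf EU\le u^*$. ∎

## Appendix F. Proof of Theorem 5.1

Here $M$ is fixed, and $\Lambda$ ranges over $[\Lambda_-,\Lambda_+]=[\Theta_M/2,\ 2\max_{n\le M}\Theta_n]$. In Steps 1–3, constants do not depend on $\Lambda$, $K$ or the solution. Put $\omega=\mathsf P(N<M)$. By (3),
$$0\le\Lambda-\tilde\Theta=\frac{\mathsf E[\text{packets lost}]}{\mathsf E\ell_N}\le C\,\mathsf P(Q_1=K)^{1/2}.\tag{F.1}$$

*Step 1: nearly saturated solutions.* For an integer $r\ge1$, let
$$X=\sum_i(1-Q_i/r)^+-1.$$
Then $X\ge M-N-1$. By (3), $\mathsf E[X;N<M]=\mathsf E[X';N'<M]$.

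From every state, $N'=M$ with probability at least $c$. So states with $N<M$ contribute at most $(1-c)\mathsf E[X;N<M]+C\omega/r$ to the right side.

States with $N=M$ contribute at most $M\omega\sum_{j\le r}h_M(j)$, because the unserved queues are independent of the one that empties. The tagged queue can go from $j$ to zero in $j$ slots, so $\mathsf P(Q_1=j)\le C^j\omega$. Hence, for $\omega\le1/2$,
$$\mathsf P(N\le M-2)\le\mathsf E[X;N<M]\le C\omega/r+C_r\omega^2.$$
Thus $p(M-1)/\omega\to1$ as $\omega\to0$, uniformly. Now
$$\tilde\Theta-\Theta_M=\frac{\sum_{n<M}p(n)\ell_n(\Theta_n-\Theta_M)}{\mathsf E\ell_N}.$$
Since $\Theta_{M-1}>\Theta_M$, there are positive constants $\omega_0,c_*,C_*$ such that
$$c_*\omega\le\tilde\Theta-\Theta_M\le C_*\omega\qquad\text{whenever }\omega\le\omega_0.\tag{F.2}$$

*Step 2: the tagged queue is not both often empty and often full.* While $Q_1\ge1$, the component $\mathcal M$ of the reduced chain is Markov. It jumps to $M-1$ with probability at least $c$ in each slot, so its Poisson equation has a uniformly bounded solution. Hence there are a constant $\mu$ and a function $\psi$, with $|\psi|\le C$, such that $Q_1+\psi(\mathcal M)$ has drift $\mu$ before truncation.

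Fix an integer $j_0>2C+1$. Suppose that $\mu\ge0$. From $Q_1=0$, the chain jumps to $Q_1=j_0$ with probability at least $c$. Poisson overshoots have bounded mean. By optional stopping, for $j_0<k\le K$, the queue then reaches a level at least $k$ before emptying with probability at least $c/k$.

Downward steps have size one. So the mean return time to $\{Q_1=0\}$ is at least $c\log K$, and Kac's formula gives $\mathsf P(Q_1=0)\le C/\log K$.

Suppose instead that $\mu<0$. From $Q_1=K$, the chain descends to $K-j_0$ in $j_0$ slots with probability at least $c$. The same argument, applied to $K-Q_1-\psi(\mathcal M)$, gives $\mathsf P(Q_1=K)\le C/\log K$.

Since $\mathsf P(Q_1=0)\ge\omega/M$, (F.1) yields
$$\min\{\omega,\ (\Lambda-\tilde\Theta)^2\}\le C/\log K.\tag{F.3}$$

*Step 3: three solutions.* We use Browder's theorem [13]. Let $\mathcal K\subset\mathbb R^M$ be a compact cube, and let $F:[\Lambda_-,\Lambda_+]\times\mathcal K\to\mathcal K$ be continuous. Then $\{(\Lambda,q):F(\Lambda,q)=q\}$ has a connected subset that meets both $\Lambda=\Lambda_-$ and $\Lambda=\Lambda_+$. By Appendix A, this applies to (2). Let $\mathcal C$ be the image of that subset in the $(\Lambda,\omega)$ plane.

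Put $\Lambda_1=\min\{\Lambda_+,\Theta_M+c_*\omega_0\}$, and fix $\Lambda^\circ\in(\Theta_M,\Lambda_1)$. Choose $\omega_1\in(0,\omega_0)$ with $\Theta_M+C_*\omega_1<\Lambda^\circ$. For large $K$, (F.1)–(F.3) show that every point of $\mathcal C$ has the following properties:

- If $\Lambda=\Lambda_-$, then $\omega>\omega_0$.
- If $\Lambda=\Lambda_+$, then $\omega<\omega_1$.
- If $\omega=\omega_0$, then $\Lambda>\Lambda^\circ$.
- If $\omega=\omega_1$, then $\Lambda<\Lambda^\circ$.

By the first two properties, the connected set $\mathcal C$ meets the boundary of each of the sets
$$\{\omega>\omega_0,\ \Lambda<\Lambda^\circ\},\qquad\{\omega>\omega_0\}\cup\{\omega>\omega_1,\ \Lambda>\Lambda^\circ\},\qquad\{\omega<\omega_1,\ \Lambda>\Lambda^\circ\}.$$
By the last two, it can do so only at $\Lambda=\Lambda^\circ$. The three crossings have $\omega>\omega_0$, $\omega_1<\omega<\omega_0$ and $\omega<\omega_1$, respectively. They are therefore distinct solutions.

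For the first two, (F.3) gives $\tilde\Theta\to\Lambda^\circ$. For the third, (F.2) keeps $\Lambda^\circ-\tilde\Theta$ away from zero. So $\omega\to0$ by (F.3), and $\tilde\Theta\to\Theta_M$.

*Step 4: the exact chain.* At the load $\Lambda^\circ>\Theta_M$, the random walk with the saturated increments $(A_i-D_i)_{i\le M}$ has positive drift in every coordinate. With positive probability, none of its coordinates ever falls below its initial value. A queue that has been truncated at $K$ needs at least $K$ slots to empty.

From any state, all queues become non-empty in one slot with probability at least $c$. Hence the mean return time to $\{N<M\}$ is at least $cK$, where $c$ now depends on $\Lambda^\circ$. The stationary probability of this set is thus $O(1/K)$, and the throughput tends to $\Theta_M$. ∎
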